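# Strictly-Uniform Strategies: a Dichotomy for Automatic Equivalence Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strategy is strictly-uniform when its outcomes satisfy a temporal formula whose modality $\mathsf R$ ranges over related outcomes of the same strategy. The existence of such a strategy is known to be undecidable for rational relations in general, and decidable for recognizable ones. We classify the problem one family of relations at a time. Fix any finite family of automatic equivalence relations over at least two letters, with or without perfect recall, and consider the arenas in which the words being compared record every move of the opponent. We define the *width* of the family, and prove that synthesis is 2EXPTIME-complete if the width is finite and undecidable otherwise. Finite width also characterizes the finite families of automatic binary relations, equivalences or not, that can be added to the infinite tree while keeping its monadic second-order theory decidable. For arenas that may hide moves of the opponent, we classify all rational equivalence relations: synthesis is decidable exactly for those of finite index.

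**Keywords:** infinite games, uniform strategies, epistemic logic, automatic relations, monadic second-order logic.

## 1 Introduction

A strategy in a game of infinite duration is a tree, and a classic winning condition inspects its branches one at a time. Many requirements compare several branches. A player must act alike in situations she cannot tell apart, and a secure system must produce the same output on executions that differ only by a secret. Maubert and Pinchinat [MP12] gave these requirements a common language, by adding to LTL a modality $\mathsf R$ interpreted by a binary relation between finite plays. When $\mathsf R$ ranges over all plays of the arena one obtains *fully-uniform* strategies, which they showed how to synthesize for every relation defined by a transducer. When $\mathsf R$ ranges over the outcomes of the strategy itself one obtains *strictly-uniform* strategies. This second notion is the one needed for observation-based strategies, for the control of non-interference and for Dependence Logic. Its synthesis problem was left open.

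It was later shown that this problem is undecidable for the class of rational relations and 2EXPTIME-complete for the class of recognizable ones [MP13, BMP15]. A recognizable equivalence has finitely many classes, so even equality lies outside the decidable case. In between, particular relations have been studied in epistemic synthesis under synchronous perfect recall. The problem is decidable for one agent who acts on her own observations [MV98] and for broadcast environments, and it is undecidable for an omniscient agent together with a blind one [MW05]. These results do not say which feature of an arbitrary relation makes synthesis possible.

We answer this question for all *automatic* equivalence relations, those recognized by a two-tape automaton whose heads move together. They may relate words of different lengths, and they need not have perfect recall. Each play leaves a record, which is a word, and the relations compare records. We call an arena *transparent* if every move of the opponent is recorded. This holds in the setting of [MP12], where a play is its own record.

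Say that two words of equal length are *entangled* if infinitely many classes contain an extension of each. The *width* of a family of equivalences is the supremum of the sizes of the connected components of entanglement. Our main theorem concerns any fixed finite family of automatic equivalences, on transparent arenas. If the width is finite, synthesis is 2EXPTIME-complete, as it is for plain LTL, and finite memory suffices. If the width is infinite, synthesis is undecidable, even for formulas without nested $\mathsf R$.

The main difficulty is to prove undecidability for a relation that we do not choose. If words can have arbitrarily many entangled neighbours, we extract a regular pattern on which lossy counters can be simulated, in the manner of [MW05]. Otherwise the large components have bounded degree and no known shape, and the formula sees them only through local constraints. We then compute with finitely many tokens that travel down the tree. A conservation law ensures that exactly one token is updated at each move. Tokens may get disconnected from the computation, but only finitely often, so the simulation is eventually exact.

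The same tools give two further classifications. If arenas may hide moves of the opponent, we can treat all *rational* equivalence relations, and synthesis is decidable exactly for those of finite index. For finite families of arbitrary automatic binary relations, finite width is exactly the condition under which Rabin's tree theorem survives their addition to the tree. We also show that the main theorem needs its hypothesis of equivalence: on transparent arenas, synthesis is decidable for all automatic total preorders, whatever their width.

Section 2 recalls strict uniformity. Section 3 defines the width and states the main theorem, and Section 4 gives examples. The two halves of the theorem are proved in Sections 5 and 6. Section 7 deals with hidden moves and Section 8 with relations that are not equivalences. Section 9 discusses related work and what remains open.

## 2 Strict uniformity

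Throughout, $\Sigma$ is a finite alphabet with at least two letters and $AP$ is an infinite set of atomic propositions.

An *arena* is a tuple $\mathcal G=(V,E,v_I,\ell,h)$. The finite set of positions $V=V_1\uplus V_2$ is shared between Players 1 and 2. The edges satisfy $E\subseteq (V_1\times V_2)\cup(V_2\times V_1)$, and every position has a successor. The initial position is $v_I$, and $\ell$ assigns a finite set of propositions to each position. Finally, $h:V\to\Sigma\cup\{\varepsilon\}$. A *play* is a path from $v_I$, and the *record* of a finite play $\rho=v_0v_1\dots v_n$ is $h(\rho)=h(v_1)\dots h(v_n)$.

**Definition 1.** An arena is *transparent* if $h$ maps the successors of each position of $V_2$ to pairwise distinct letters of $\Sigma$.

Moves of Player 1 may be recorded or not. The setting of [MP12] is the transparent case where $\Sigma=V$ and $h$ is the identity. Church's synthesis problem is also transparent, with the sequence of inputs as the record.

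A *strategy* $\sigma$ of Player 1 assigns a successor to every finite play ending in $V_1$. We write $\mathrm{Out}(\sigma)$ for the set of infinite plays that follow $\sigma$, and we call their nonempty prefixes *finite outcomes*. A strategy has *finite memory* if it is computed by a finite automaton reading the play.

### 2.1 Syntax

Let $\mathcal R=(\leadsto_1,\dots,\leadsto_m)$ be a family of binary relations on $\Sigma^*$. All families in this paper are finite. We use the language of [MP12], with one modality for each relation:

$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\bigcirc\varphi\mid\varphi\,\mathsf U\,\varphi\mid\mathsf R_i\varphi .$$

We write $\mathsf G$ for "always" and $\langle\mathsf R_i\rangle\varphi$ for $\neg\mathsf R_i\neg\varphi$. The *$\mathsf R$-depth* of a formula is the largest number of nested modalities $\mathsf R_i$ in it.

### 2.2 Semantics

Formulas are evaluated at a point $n$ of an infinite play $\pi$, within a set $\Pi$ of infinite plays. The LTL connectives have their usual meaning. We let $\Pi,\pi,n\models\mathsf R_i\varphi$ hold if $\Pi,\pi',n'\models\varphi$ for all $\pi'\in\Pi$ and $n'\in\mathbb N$ such that $h(\pi[0,n])\leadsto_i h(\pi'[0,n'])$.

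**Definition 2.** A strategy $\sigma$ is *$(\mathcal R,\varphi)$-strictly-uniform* if $\mathrm{Out}(\sigma),\pi,0\models\varphi$ for every $\pi\in\mathrm{Out}(\sigma)$. For a fixed family $\mathcal R$, the problem $\mathrm{SUS}(\mathcal R)$ asks whether such a strategy exists, given a transparent arena and a formula $\varphi$. The problem $\mathrm{SUS}^{\mathrm{all}}(\mathcal R)$ asks the same for an arbitrary arena.

## 3 Automatic relations and their width

A relation on $\Sigma^*$ is *rational* if it is recognized by a nondeterministic finite transducer. It is *recognizable* if it is a finite union of products of regular languages. Let $u\otimes v$ be the word of pairs of letters obtained by padding the shorter of $u,v$ on the right with a symbol $\Box$. A relation $\leadsto$ is *automatic* if $\{u\otimes v\mid u\leadsto v\}$ is regular. Recognizable relations are automatic, and automatic relations are rational.

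We use two standard facts. First, a relation that is first-order definable from automatic relations is effectively automatic, and the prefix order, the lexicographic order and the comparison of lengths are automatic [BG04]. Second, call $\{v\mid u\leadsto v\}$ the *row* of $u$, and define *columns* symmetrically. An automatic relation is recognizable if and only if it has finitely many distinct rows, or equivalently columns, and this is decidable [CCG06].

Let $\mathcal R$ be a family of automatic relations. We fix a deterministic automaton, with state set $Q$, that runs in parallel automata for these relations and their converses. We write $\delta(u,v)$ for its state after reading $u\otimes v$. When $|u|=|v|$, the *residual* of $\leadsto_i$ at $(u,v)$ is the automatic relation

$$\{(x,y)\mid ux\leadsto_i vy\}.$$

It depends only on $\delta(u,v)$, so there are finitely many residuals.

**Definition 3.** Two words $u,v$ of equal length are *entangled* if some relation of $\mathcal R$ has a non-recognizable residual at $(u,v)$ or at $(v,u)$. Distinct entangled words are *neighbours*. A *cluster* is a connected component of the neighbour graph on $\Sigma^*$. The *width* of $\mathcal R$ is the supremum of the sizes of its clusters. Its *degree* is the supremum of the numbers of neighbours of a word.

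**Lemma 1.**

1. *Entanglement is effectively automatic, and it depends only on $\delta(u,v)$.*
2. *If $ua$ and $vb$ are entangled, with $a,b\in\Sigma$, then so are $u$ and $v$. Hence the parents of the words of a cluster lie in one cluster.*
3. *If the relations are equivalences, then two words of equal length are entangled if and only if one of the relations has infinitely many classes that contain an extension of each.*

*Proof.* The first point follows from the facts above. The second holds because the residuals of a recognizable relation are recognizable. For the third, the residual of an equivalence at $(u,v)$ has exactly one nonempty row for each class that meets both $u\Sigma^*$ and $v\Sigma^*$. ∎

**Theorem 2.** *Let $\mathcal R$ be a finite family of automatic equivalence relations on $\Sigma^*$.*

1. *If $\mathcal R$ has finite width, then $\mathrm{SUS}(\mathcal R)$ is 2EXPTIME-complete. Whenever a strictly-uniform strategy exists in a transparent arena, one with finite memory can be computed.*
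2. *If $\mathcal R$ has infinite width, then $\mathrm{SUS}(\mathcal R)$ is undecidable, even for formulas of $\mathsf R$-depth one.*

## 4 Examples

### 4.1 Observers from the literature

A recognizable relation has no entangled words, so it has width 1. Equality also has width 1. So does the relation of an observer who has no clock and reads a log up to its last commit mark $\#$. Its classes are the sets $w(\Sigma\setminus\{\#\})^*$ with $w\in\{\varepsilon\}\cup\Sigma^*\#$, and there are infinitely many of them, all infinite.

Under synchronous perfect recall, $ux\sim vy$ with $|u|=|v|$ implies $u\sim v$. Each cluster is then contained in a common-knowledge class. If every agent learns every letter after a delay of at most $k$ steps, the width is at most $|\Sigma|^k$. If only the first letter is private, in the spirit of broadcast environments, the width is at most $|\Sigma|$.

An observer who remembers only the last $k$ letters has a recognizable relation. If she also has a clock, then any two words of equal length are entangled and the width is infinite. The case $k=0$ is the blind agent of [MW05].

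### 4.2 Classes with two elements

The width can be infinite although all classes are small. Read $u\in\{0,1\}^n$ as a number, most significant digit first. Let $u\triangleleft$ be equivalent to $v\triangleright$ when $v\in\{0,1\}^n$ is the successor of $u$, and let all other classes be singletons. The neighbours of $u$ are its successor and its predecessor, so $\{0,1\}^n$ is a cluster. Yet no infinite word has its prefixes entangled, at every length, with those of two other infinite words. An undecidability proof therefore cannot rely on finding many branches that stay adjacent in a row.

Classes with two elements also show that the criterion of Theorem 2 is not computable.

**Proposition 3.** *It is undecidable whether a given pair of automatic equivalence relations has finite width.*

*Proof.* Let $g$ be the permutation of $\Gamma^*$ computed by an invertible Mealy machine. It preserves lengths and prefixes. By a theorem of Gillibert [Gil18], it is undecidable whether such a $g$ has finite order. Over $\Sigma=\Gamma\uplus\{0,1\}$, let $\sim_1$ have the classes $\{0u,1u\}$ and let $\sim_2$ have the classes $\{0u,1g(u)\}$, for $u\in\Gamma^*$. All other classes are singletons. Two distinct words are neighbours exactly when they form one of these classes. So the clusters that are not singletons are the sets $\{0,1\}O$, where $O$ is an orbit of $g$. Their sizes are bounded if and only if $g$ has finite order. ∎

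Each of these two relations has width 2. When $g$ has infinite order, synthesis is thus decidable for either relation alone and undecidable for the pair.

## 5 Automated synthesis for finite width

This section proves the first part of Theorem 2. It does not use the hypothesis that the relations are equivalences.

### 5.1 Systems of equations on the tree

We view $\Sigma^*$ as a tree with the successor functions $u\mapsto ua$. Monadic second-order logic (MSO) on this tree defines all regular languages and can express that a set is finite. For $Y\subseteq\Sigma^*$, let

$$\Diamond_iY=\{u\mid u\leadsto_i v\text{ for some }v\in Y\}.$$

**Definition 4.** A *system* over $\mathcal R$ consists of an MSO formula $\theta(X_1,\dots,X_r)$ on the tree, which does not mention $\mathcal R$, and of finitely many equations $X_j=\Diamond_iX_l$. It is *solvable* if some subsets of $\Sigma^*$ satisfy $\theta$ and the equations.

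**Lemma 4.** *Let $\mathcal R$ be any family of relations.*

1. *Solvability of systems over $\mathcal R$ reduces to $\mathrm{SUS}(\mathcal R)$ with formulas of $\mathsf R$-depth at most one.*
2. *$\mathrm{SUS}(\mathcal R)$ reduces to solvability of systems over $\mathcal R$. The system has linearly many equations, and its formula is equivalent to an alternating parity tree automaton computable in exponential time.*

*Proof.* (1) Translate $\theta$ into a nondeterministic parity tree automaton [Rab69, MS95] in which every state has a transition. A transition has the form $(p,J,(p_a)_{a\in\Sigma})$, where $J\subseteq\{1,\dots,r\}$ is the label read.

The positions of Player 1 are the initial state and the pairs $(p,a)$ of a state and a letter, with $h(p,a)=a$. She moves to a transition $t$ from the current state, with $h(t)=\varepsilon$. Player 2 then picks a letter $a$ and moves to $(p_a,a)$. This arena is transparent. A proposition $\mathit{tr}$ marks the transitions, and $x_j$ marks those with $j\in J$. Further propositions give the priorities. The formula is the conjunction of the parity condition, written in LTL, and of

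$$\mathsf G\big(\mathit{tr}\to(x_j\leftrightarrow\langle\mathsf R_i\rangle x_l)\big)$$

for each equation $X_j=\Diamond_iX_l$.

Under any strategy, each word is the record of exactly one finite outcome ending in $V_2$. So a strategy describes a labelling of the tree with a run on it, and every such pair arises from a strategy. The strategy is strictly-uniform exactly when the run accepts and the equations hold.

(2) Consider a strategy in a transparent arena. Two finite outcomes that are incomparable for the prefix order part at a position of $V_2$, so their records are incomparable. Moreover, of two consecutive moves at least one is recorded. Hence a word $u$ is the record of at most two finite outcomes, and these are consecutive. Label $u$ by the list of their last positions.

Whether a labelling arises in this way is a condition on the root and on each node together with its children. The outcomes correspond to the infinite branches on which all labels are nonempty.

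For each subformula $\mathsf R_i\psi$ of $\varphi$, introduce variables $Y_\psi$ and $X_{i,\psi}$ and the equation $X_{i,\psi}=\Diamond_iY_\psi$. For a formula $\chi$, let $\chi^\flat$ be the LTL formula obtained by replacing each maximal subformula $\mathsf R_i\psi$ by "the current record is not in $X_{i,\psi}$". The formula $\theta$ says that:

- the labelling encodes a strategy;
- $Y_\psi$ is the set of records $h(\pi[0,n])$ such that $\pi$ is an outcome and $\psi^\flat$ fails at point $n$ of $\pi$;
- every outcome satisfies $\varphi^\flat$.

By induction on subformulas, the strategy determines all these sets, and $\chi^\flat$ is equivalent to $\chi$ on its outcomes. So the system is solvable if and only if a strictly-uniform strategy exists.

From a given node and a given entry of its list, the branches that continue the outcome and violate an LTL formula are recognized by a Büchi automaton of exponential size [VW94]. An alternating automaton can check at every node that such a branch exists, or that none does. ∎

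### 5.2 The tree of clusters

**Proposition 5.** *If a family $\mathcal R$ of automatic relations has finite width, then the tree $\Sigma^*$ expanded by $\mathcal R$ is effectively MSO-interpretable in finitely many copies of a regular tree.*

*Proof.* List a cluster $C$ in lexicographic order as $u_1,\dots,u_r$, and call the matrix $(\delta(u_i,u_j))_{i,j}$ its *type*. By Lemma 1, $C\Sigma$ is a union of clusters. We call them the *children* of $C$ and order them by their least elements. The type of $C$ determines the types of its children. It also determines, for each $i$ and $a$, the child that contains $u_ia$ and the index of $u_ia$ in it.

If the width is $k<\infty$, there are finitely many types. The clusters labelled by their types then form a regular tree $\mathcal C$ of degree at most $k|\Sigma|$, which we compute by exploring the types from the root $\{\varepsilon\}$. Represent each word by its cluster and its index, which is at most $k$. The successor functions are then definable in $\mathcal C$. Hence so is every MSO property of the tree $\Sigma^*$, a set of words being represented by $k$ sets of clusters.

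It remains to define $u\leadsto v$ for each relation $\leadsto$ of $\mathcal R$. Let $C$ be the deepest common ancestor of the clusters of $u$ and $v$, and write $u=u_ix$ and $v=u_jy$ with $u_i,u_j\in C$. The cluster $C$, the indices $i,j$ and the state $\delta(u_i,u_j)$ are definable from $u$ and $v$.

If $x$ or $y$ is empty, then $u\leadsto v$ is a regular condition on the other word, determined by this state. Otherwise $x=ax'$ and $y=by'$, and the words $u_ia$ and $u_jb$ lie in distinct clusters. The residual at $(u_ia,u_jb)$ is therefore recognizable. So $u\leadsto v$ is a Boolean combination of regular conditions on $x'$ and on $y'$, determined by $\delta(u_i,u_j)$, $a$ and $b$. Both cases are expressible in MSO. ∎

### 5.3 Complexity

Fix $\mathcal R$ of finite width, and turn an instance of $\mathrm{SUS}(\mathcal R)$ into a system by Lemma 4. The alternating automaton for $\theta$ can be run on labellings of $\mathcal C$, by keeping the index of the current word in its state. By Proposition 5, each equation is checked by an automaton with a constant number of states. One more such automaton checks that the underlying tree is $\mathcal C$.

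The conjunction of these automata has exponentially many states. Emptiness of alternating parity tree automata is decidable in exponential time [MS95], so $\mathrm{SUS}(\mathcal R)$ is in 2EXPTIME.

A nonempty tree automaton accepts a computable regular tree [Rab72]. A finite automaton reading a record $u$ can follow the subtree rooted at the cluster of $u$, together with the index of $u$. It then knows the labels of $u$ and of its children, and hence the next move of Player 1. This gives a strategy with finite memory.

For the lower bound, LTL realizability is 2EXPTIME-hard [Ros92]. When inputs and outputs are chosen one bit at a time, it is a game on a transparent arena over two letters, with a formula that does not use $\mathsf R$. This proves the first part of Theorem 2.

**Remark 1.** The exploration of types terminates exactly when the width is finite. So finite width is semi-decidable, and a single procedure, which takes $\mathcal R$ as part of its input, solves all instances of finite width.

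## 6 Undecidability for infinite width

This section proves the second part of Theorem 2. By Lemma 4, it suffices to show that solvability of systems is undecidable. After two preliminary steps, we treat infinite degree in Section 6.3 and finite degree in Sections 6.4 and 6.5.

### 6.1 Token machines

We use lossy counter machines on a budget, an idea due to Mayr [May03] (see also [Sch10]). The *operations* are $\mathsf{move}(r,s)$ and $\mathsf{zero}(r)$, for distinct *colours* $r,s\in\{0,1,2\}$. A *token machine* is a finite directed graph with edges labelled by operations and with one distinguished edge. A *program* is the sequence of labels of an infinite path that uses the distinguished edge infinitely often.

Let $e_0,e_1,e_2$ be the unit vectors of $\mathbb N^3$. A *run* consists of a program $o_0o_1\dots$ and of vectors $c_0,c_1,\dots\in\mathbb N^3$ such that:

- if $o_n=\mathsf{move}(r,s)$, then $c_{n+1}\le c_n-e_r+e_s$;
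- if $o_n=\mathsf{zero}(r)$, then $c_n(r)=0$ and $c_{n+1}\le c_n$.

The run is *exact* if all these inequalities are equalities.

**Lemma 6.** *From a deterministic two-counter machine $M$ one can compute a token machine with the following properties. If $M$ halts from zero counters, there is an exact run with $c_0\neq0$. If there is any run, then $M$ halts from zero counters.*

*Proof.* We may assume that $M$ empties its counters 1 and 2 before halting. In its control graph, label an increment of $r$ by $\mathsf{move}(0,r)$, a decrement by $\mathsf{move}(r,0)$, and a successful zero test by $\mathsf{zero}(r)$. Add a path labelled $\mathsf{zero}(1)\,\mathsf{zero}(2)$ from the halting state to the initial state, and distinguish its last edge.

If $M$ halts, start with enough tokens of colour 0 and repeat its computation forever. Conversely, the total number of tokens never increases along a run, so the run is exact from some point on. Between two later uses of the distinguished edge, it performs a halting computation of $M$ from zero counters. ∎

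We now fix $M$ and its token machine. An *instruction* is an operation or the symbol $\mathsf{idle}$.

### 6.2 Deep classes

Let $\mathcal R$ be a family of automatic equivalences. A class that meets $u\Sigma^*$ is *deep at $u$* if each of its words is longer than $u$ and has its prefix of length $|u|$ entangled with $u$.

**Lemma 7.** *There is a finite set $W$ of triples $(\sim,z,z')$, with $\sim$ in $\mathcal R$ and $z,z'\in\Sigma^*$, with the following property. For all entangled $u,v$, some triple of $W$ is such that $uz\sim vz'$ and the $\sim$-class of $uz$ is deep at $u$.*

*Proof.* Fix a relation $\sim$ of $\mathcal R$. The *trace* at $u$ of a class $X$ is $\{z\mid uz\in X\}$. Suppose that $X$ meets $u\Sigma^*$ and is not deep at $u$. There are two cases.

- $X$ contains a word $w$ with $|w|\le|u|$. Its trace $\{z\mid uz\sim w\}$ is then determined by $\delta(u,w)$.
- $X$ contains a word $vy$, where $|v|=|u|$ and $v$ is not entangled with $u$. Its trace is then a column of a recognizable residual.

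So the trace belongs to a finite set of languages that does not depend on $u$. Let $N$ be the size of this set. Distinct classes that meet $u\Sigma^*$ have distinct traces, so at most $N$ of them fail to be deep at $u$.

In each non-recognizable residual of $\sim$, choose $N+1$ pairs $(z,z')$ whose first components have distinct rows, and put the corresponding triples in $W$. If this is the residual at $(u,v)$, then the $N+1$ words $uz$ are pairwise inequivalent, so one of their classes is deep at $u$. ∎

### 6.3 Infinite degree

**Definition 5.** A *comb* for an equivalence $\sim$ is a tuple of words $(x,y_1,y_2,y_3,z)$, with $|y_1|=|y_2|=|y_3|$ and $y_1\ne y_2$, such that the words $t(i,j)=x\,y_1^i\,y_2\,y_3^j$ satisfy

$$t(i,j)\,z\sim t(i',j')\,z\iff i+j=i'+j'.$$

A comb provides the situation of an omniscient and a blind agent, and the next proof adapts the idea of [MW05].

**Proposition 8.** *If a family of relations contains an equivalence that has a comb, then solvability of systems over this family is undecidable.*

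*Proof.* The words $t(i,j)$ are pairwise distinct and form a regular set $T$. Call $i+j$ the *stage* of $t(i,j)$. The maps $t(i,j)\mapsto t(i,j+1)$ and $t(n,0)\mapsto t(n+1,0)$ are MSO-definable. For $Y\subseteq T$, a node $t\in T$ has the same stage as some node of $Y$ if and only if $tz\in\Diamond(Yz)$. A system can therefore express the following conditions.

- Each node of $T$ has an instruction and a colour in $\{0,1,2,\bot\}$. Nodes of the same stage have the same instruction.
- The instructions of $t(0,0),t(1,0),\dots$ are finitely many $\mathsf{idle}$ followed by a program.
- The colour of $t(i,j+1)$ is that of $t(i,j)$, or $\bot$.
- If stage $n$ has instruction $\mathsf{zero}(r)$, then none of its nodes has colour $r$, and $t(n+1,0)$ has colour $\bot$.
- If stage $n$ has instruction $\mathsf{move}(r,s)$, then $t(n+1,0)$ has colour $s$, and some $t(i,j)$ of stage $n$ has colour $r$ while $t(i,j+1)$ has colour $\bot$.

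Given a solution, count the nodes of colours $0,1,2$ at each stage. After the idle stages, these vectors form a run. Conversely, given an exact run, create its initial tokens one by one during the idle stages, and then erase exactly one token at each move. By Lemma 6, the system is solvable if and only if $M$ halts. ∎

**Lemma 9.** *Let $\sim$ be a rational equivalence such that $xy^*z$ meets infinitely many classes. Then there are $n_0\geq 0$ and $s\ge1$ such that the words $xy^{n_0+sn}z$, for $n\in\mathbb N$, are pairwise inequivalent.*

*Proof.* Rational relations are closed under composition, so $\{(i,j)\mid xy^iz\sim xy^jz\}$ is a rational subset of $\mathbb N^2$. It is therefore definable in Presburger arithmetic. The least elements of its classes form an infinite definable subset of $\mathbb N$, which contains an infinite arithmetic progression. ∎

**Lemma 10.** *If a family of automatic equivalences has infinite degree, then one of them has a comb.*

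*Proof.* Consider the nondeterministic automaton that reads a word $u$ and guesses a word $v$ of the same length. Its state consists of $\delta(u,v)$ and the last letter guessed, and it accepts when $u$ and $v$ are entangled. Its accepting runs on $u$ correspond to the words entangled with $u$, so their number is unbounded.

By a theorem of Weber and Seidl [WS91], an automaton with unboundedly many accepting runs has two distinct states $p,p'$, both lying on accepting runs, and a word $y$ that labels paths $p\to p$, $p\to p'$ and $p'\to p'$. Let $y_1,y_2,y_3$ be the words guessed along these three paths. A path is determined by its source, its input and its guess, so $y_1\ne y_2$.

Let $p$ be reached by reading $x_0$ and guessing $x$. Put $u_n=x_0y^n$ and $t(i,j)=xy_1^iy_2y_3^j$. Then $\delta(u_{i+j+1},t(i,j))$ is the same state for all $i,j$. These pairs are entangled, by Lemma 1(2), since $p'$ lies on an accepting run.

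Apply Lemma 7 to $u_n$ and $t(0,n-1)$ for each $n\geq1$. One triple $(\sim,z,z')$ serves for infinitely many $n$. Since the state is always the same, we have

$$u_{i+j+1}\,z\sim t(i,j)\,z'\quad\text{for all }i,j.$$

For infinitely many $n$, the class of $u_nz$ contains only words longer than $u_n$. So $x_0y^*z$ meets infinitely many classes. Take $n_0$ and $s$ from Lemma 9, and consider the tuple

$$\big(xy_1^{n_0},\ y_1^s,\ y_2y_3^{s-1},\ y_3^s,\ z'\big).$$

Its word of index $(i,j)$, followed by $z'$, is equivalent to $u_{n_0+s(i+j+1)}z$. Hence it is a comb. ∎

Proposition 8 and Lemma 10 settle the case of infinite degree.

### 6.4 Computing inside clusters

In this subsection, $\mathcal R$ is any family of automatic relations of infinite width.

**Lemma 11.** *For every $k\geq 1$ there are $k$ distinct infinite words whose prefixes of length $n$ lie in a common cluster, for every $n$.*

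*Proof.* Given $l\in\mathbb N$, take a cluster with more than $k|\Sigma|^l$ words, say of length $n$. Then $n>l$, and these words have more than $k$ prefixes of length $n-l$. Grow a connected subset of the cluster, one word at a time, until it has exactly $k$ such prefixes $s_1,\dots,s_k$. We obtain:

$(*)$ the neighbour graph induced on $\{s_1,\dots,s_k\}\Sigma^l$ has a connected subset that meets every $s_i\Sigma^l$.

For distinct words $s_1,\dots,s_k$ of equal length, property $(*)$ depends only on $l$ and on the matrix $(\delta(s_i,s_j))_{i,j}$. There are finitely many such matrices, so one fixed tuple $(s_1,\dots,s_k)$ satisfies $(*)$ for infinitely many $l$.

Consider the tuples $(w_1,\dots,w_k)$ of words of equal length such that $s_1w_1,\dots,s_kw_k$ lie in one cluster. There are infinitely many of them, and by Lemma 1(2) they form a finitely branching tree. An infinite branch, given by König's lemma, yields the required words. ∎

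A *ray* is the set of all prefixes of an infinite word from some length on, and its *origin* is its shortest element. An *encoding* consists of:

- an infinite branch $L$ from the root;
- an instruction at each node of the tree;
- a set $K$ of nodes, each with a colour in $\{0,1,2\}$;
- a set $S\subseteq K$ of *selected* nodes.

Let $L'$ be the set of nodes of $L$ whose instruction is a move. An encoding must satisfy four conditions.

**(C1)** Neighbours have the same instruction. The instructions along $L$ are finitely many $\mathsf{idle}$ followed by a program.

**(C2)** $K$ is a finite union of rays whose origins are pairwise incomparable for the prefix order.

**(C3)** A node of $K$ with instruction $\mathsf{zero}(r)$ does not have colour $r$. A node of $S$ with instruction $\mathsf{move}(r,s)$ has colour $r$, and its child in $K$ has colour $s$. A node of $K\setminus S$ has the same colour as its child in $K$.

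**(C4)** Every cluster $C$ satisfies $|C\cap S|=|C\cap L'|$.

The right-hand side of (C4) is 0 or 1, because $L$ has one node of each length.

**Lemma 12.** *An encoding exists if and only if $M$ halts.*

*Proof.* Suppose that $M$ halts, and take an exact run with program $o_0o_1\dots$ and $k\ge1$ tokens. Take $k$ infinite words from Lemma 11. Let $C_n$ be the cluster of their prefixes of length $n$, and choose $n_0$ such that their prefixes of length $n_0$ are distinct. Let $L$ follow the first word, and let $K$ consist of the $k$ rays from length $n_0$ on. Give the instruction $o_{n-n_0}$ to $C_n$ for $n\ge n_0$, and $\mathsf{idle}$ to all other nodes. Colour the origins according to $c_0$. At each $\mathsf{move}(r,s)$, select one node of colour $r$, and propagate the colours as (C3) demands. This is an encoding.

Conversely, take an encoding, and let $C_n$ be the cluster of the node of length $n$ in $L$. Let $c_n$ count the nodes of $K\cap C_n$ by colour. Consider $n$ beyond the idle part of $L$ and beyond the lengths of all origins. By (C1), all of $C_n$ carries one operation.

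If this operation is $\mathsf{zero}(r)$, then $c_n(r)=0$ and no node of $C_n$ is selected. If it is $\mathsf{move}(r,s)$, then exactly one is selected. By (C3), the children in $K$ of the nodes of $K\cap C_n$ are counted by $c_n$ in the first case, and by $c_n-e_r+e_s$ in the second. By (C2) and Lemma 1(2), every node of $K\cap C_{n+1}$ is one of these children. So the vectors $c_n$ form a run from some point on, and $M$ halts by Lemma 6. ∎

### 6.5 Finite degree

Now let $\mathcal R$ be a family of automatic equivalences of infinite width and finite degree $d$. For $1\le j\le d$, let $f_j(u)$ be the $j$-th neighbour of $u$ in lexicographic order, if there is one. Each $f_j$ is an automatic partial function. We show that a system can read the labels of each neighbour separately.

**Lemma 13.** *For each $f=f_j$, the condition $Y=f^{-1}(X)$ can be expressed by a system with auxiliary variables.*

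*Proof.* For a triple $(\sim,z,z')$ of the set $W$ of Lemma 7, let $D$ be the set of $u\in\mathrm{dom}(f)$ such that $uz\sim f(u)z'$ and the class of $uz$ is deep at $u$. This set is first-order definable from automatic relations, hence regular. These finitely many sets cover $\mathrm{dom}(f)$. If $D$ is nonempty then $z\ne\varepsilon$.

Suppose that $u,u'\in D$ and $uz\sim u'z$. Their common class is deep at both words, so $|u'z|>|u|$ and $|uz|>|u'|$. Thus the lengths of $u$ and $u'$ differ by less than $|z|$. If they are congruent modulo $|z|$, they are equal, and then deepness implies that $u$ and $u'$ are entangled.

Split $D$ according to the length modulo $|z|$. Split each part again according to the number of lexicographically smaller $u'$ in that part with $u'z\sim uz$. This number is at most $d$. We obtain finitely many regular pieces $D'$, on each of which the map from $u$ to the class of $uz$ is injective.

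For each piece $D'$, introduce a variable $Z$ and the equation $Z=\Diamond Z$ for $\sim$, which says that $Z$ is a union of classes. Add the MSO conditions

$$\forall u\in D'\ (u\in Y\leftrightarrow uz\in Z),\qquad\forall v\in f(D')\ (v\in X\leftrightarrow vz'\in Z),$$

where $f(D')$ is regular. Finally, require $Y\subseteq\mathrm{dom}(f)$.

Since $uz\sim f(u)z'$ on $D'$, these conditions imply $Y=f^{-1}(X)$. Conversely, if $Y=f^{-1}(X)$, let $Z$ be the union of the classes of the words $uz$ with $u\in D'\cap Y$. By injectivity, both conditions hold. ∎

We can now describe encodings by a system. Conditions (C2) and (C3) and the second half of (C1) are MSO properties of the tree. The first half of (C1) is expressible by Lemma 13.

For (C4), let each node point to at most one of its neighbours. This is described by disjoint sets $P_j\subseteq\mathrm{dom}(f_j)$, where $u\in P_j$ means that $u$ points to $f_j(u)$. The neighbour $f_j(u)$ points to $u$ if and only if, for some $l$, we have $f_j(u)\in P_l$ and $f_l(f_j(u))=u$. The first of these conditions is expressible by Lemma 13, and the second is a regular property of $u$. So the numbers $\mathrm{out}(u)\le1$ and $\mathrm{in}(u)\le d$ of pointers leaving and entering $u$ are definable. We require, for every $u$, that

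$$\mathrm{out}(u)-\mathrm{in}(u)=\mathbf 1_{L'}(u)-\mathbf 1_S(u).$$

Clusters are finite and pointers do not leave them, so summing this identity over a cluster gives (C4). Conversely, suppose that (C4) holds. In each cluster that meets $L'$, place pointers along a simple path, possibly of length zero, from the node of $L'$ to the selected node. The identity then holds everywhere.

By Lemma 12, the resulting system is solvable if and only if $M$ halts. This completes the proof of Theorem 2.

## 7 Hidden moves and rational relations

When arenas need not be transparent, we can classify all equivalences defined by transducers.

**Theorem 14.** *Let $\mathcal R$ be a finite family of rational equivalence relations on $\Sigma^*$. Then $\mathrm{SUS}^{\mathrm{all}}(\mathcal R)$ is decidable if and only if every relation of $\mathcal R$ has finitely many classes.*

The main step is to find, in an equivalence of infinite index, a language $xy^*z$ that meets infinitely many classes. This would follow from the existence of a regular set of representatives, a question raised by Johnson [Joh86]. We give a direct proof.

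Fix a rational equivalence $\sim$, and a transducer for it in which each transition handles at most one letter, either read or written. Let $\|w\|$ be the length of a shortest word equivalent to $w$. Call a language *small* if it meets finitely many classes, that is, if $\|\cdot\|$ is bounded on it.

**Lemma 15.** *Let $K,L\subseteq\Sigma^*$. If $uL$ and $Kv$ are small for all $u\in K$ and $v\in L$, then $KL$ is small.*

*Proof.* Suppose that $\|u_nv_n\|\to\infty$, with $u_n\in K$ and $v_n\in L$. We pass to subsequences several times, renumbering from 0 each time.

We have $\|uv\|=\min_q(g_q(u)+g'_q(v))$. Here $g_q(u)$ is the least output length of a run on $u$ from the initial state to $q$, and $g'_q(v)$ is that of a run on $v$ from $q$ to a final state, both possibly infinite. We may assume that all sequences $g_q(u_n)$ and $g'_q(v_n)$ are nondecreasing. Then $\|u_iv_k\|\ge\|u_iv_i\|$ for $k>i$.

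Since $u_iL$ and $Kv_i$ are small, a diagonal extraction lets us assume two more properties. For each $i$, the words $u_iv_k$ with $k>i$ lie in one class $A_i$, and the words $u_kv_i$ with $k>i$ lie in one class. The shortest words of the $A_i$ have lengths tending to infinity, so we may also assume that the $A_i$ are pairwise distinct.

For $j<i<i'$, choose an accepting run that reads $u_iv_j$ and writes $u_{i'}v_j$. Cut it at the first moment when $u_i$ has been read and $u_{i'}$ has been written. At that moment one of the two tapes is exactly at the beginning of $v_j$. So for some state $q$ and some factorization $v_j=st$, one of the following holds.

- (I) The run handles the pair $(u_i,\,u_{i'}s)$ up to $q$, and then the pair $(v_j,\,t)$.
- (II) The run handles the pair $(u_is,\,u_{i'})$ up to $q$, and then the pair $(t,\,v_j)$.

By Ramsey's theorem, we may assume that the case and the state $q$ are the same for all triples $(j,i,i')$. By a second application, we may assume that all triples $(0,i,i')$ give the same prefix $s$ of $v_0$.

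Let $t$ be the suffix of $v_4$ given by the triple $(4,5,6)$. Append the second part of that run to the first part of the run for $(0,i,i')$. In case (I), the choices $(i,i')=(1,3)$ and $(2,3)$ give $u_1v_4\sim u_3st\sim u_2v_4$, so $A_1=A_2$. In case (II), the choices $(1,2)$ and $(1,3)$ give $u_2v_4\sim u_1st\sim u_3v_4$, so $A_2=A_3$. Both are contradictions. ∎

**Lemma 16.** *If $\sim$ has infinitely many classes, then some language $xy^*z$ meets infinitely many classes.*

*Proof.* Suppose that every $xy^*z$ is small. Call $L$ *negligible* if $xLz$ is small for all words $x,z$. Finite languages are negligible. Negligible languages are closed under subsets and finite unions, and under products by Lemma 15.

For $w\in\Sigma^+$, let $\mu(w)$ record, for each pair of states, whether some run on $w$ joins them, and whether some run on $w$ with empty output does. This defines a morphism into a finite semigroup. We claim that if $e$ is idempotent and $L\subseteq\mu^{-1}(e)$ is nonempty and negligible, then $L^+$ is negligible.

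Fix words $x,z$ and some $y\in L$. The values $\|xy^nz\|$ are bounded. So for large $n$, an accepting run on $xy^nz$ with shortest output contains a loop, at some state $q$, that reads a positive power of $y$ and writes nothing. We can choose this loop so that it is preceded and followed by at least one whole copy of $y$.

All words of $L^+$ have image $e$. Hence, for $y',y''\in L$ and $w\in L^+$, there is an accepting run on $xy'wy''z$ that reads $w$ in a loop at $q$ with empty output. Removing the loop leaves the output unchanged, so $xy'wy''z\sim xy'y''z$. Thus $xL^+z$ meets the same classes as $x(L\cup LL)z$, which proves the claim.

Now define $L_0=\Sigma$ and

$$L_{n+1}=L_n\ \cup\ L_nL_n\ \cup\bigcup_{e\text{ idempotent}}\big(L_n\cap\mu^{-1}(e)\big)^+.$$

Every $L_n$ is negligible. Simon's factorization forest theorem [Sim90] states that $L_n=\Sigma^+$ for some $n$. So $\sim$ has finitely many classes. ∎

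*Proof of Theorem 14.* Suppose that some $\sim$ in $\mathcal R$ has infinitely many classes. By Lemmas 16 and 9, there are $x,y,z$ such that the words $xy^nz$ are pairwise inequivalent. Let $\sim'$ be the inverse image of $\sim$ under the projection $(\Sigma\times\{0,1\})^*\to\Sigma^*$. Write $w^{[b]}$ for the word $w$ with the bit $b$ attached to each letter. Then $(x^{[0]},y^{[0]},y^{[1]},y^{[1]},z^{[0]})$ is a comb for $\sim'$. By Proposition 8 and Lemma 4, $\mathrm{SUS}(\sim')$ is undecidable. Composing $h$ with the projection reduces it to $\mathrm{SUS}^{\mathrm{all}}(\mathcal R)$.

Conversely, the classes of a rational equivalence are regular, so one of finite index is recognizable. This is the decidable case of [MP13, BMP15]. It also follows from Remark 1: the inverse images of the relations under $h$ are recognizable relations on $V^*$, and every arena is transparent when its positions serve as letters. ∎

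## 8 Relations that are not equivalences

### 8.1 Monadic second-order logic

The MSO theory of the tree is decidable [Rab69], and it becomes undecidable when the equal-length relation is added [LS87]. The width settles the question for all automatic binary relations.

**Theorem 17.** *Let $\mathcal R$ be a finite family of automatic binary relations on $\Sigma^*$. The MSO theory of the tree $\Sigma^*$ expanded by $\mathcal R$ is decidable if and only if $\mathcal R$ has finite width.*

*Proof.* For finite width, apply Proposition 5 and Rabin's theorem. For the converse, we first show that entanglement is MSO-definable in the expanded tree.

Let $N\ge2^{|Q|}$ bound the number of distinct rows of every recognizable residual. Choose $B\ge1$ such that every non-recognizable residual has more than $N$ distinct rows when restricted to words of length at most $B$. For a relation $\leadsto$ of $\mathcal R$ and arbitrary words $u,v$, let $\mathrm{rk}(u,v)$ be the number of distinct rows of the Boolean matrix

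$$\big(ux\leadsto vy\big)_{|x|,|y|\le B}.$$

If $|v|\ge|u|+B$, the row of $x$ is determined by $\delta(ux,v)$, so $\mathrm{rk}(u,v)\le|Q|$. If $|u|\ge|v|+B$, there are likewise at most $|Q|$ distinct columns, so $\mathrm{rk}(u,v)\le2^{|Q|}$. Consequently the MSO-definable condition

$$|u|\equiv|v|\pmod B\quad\text{and}\quad\mathrm{rk}(u,v)>N$$

holds exactly when $|u|=|v|$ and the residual at $(u,v)$ is not recognizable.

So entanglement is definable, and by transitive closure so are clusters. Conditions (C1) to (C4) are then expressible in MSO, since the cardinalities in (C4) must be 0 or 1. If the width is infinite, Lemma 12 gives undecidability. ∎

**Corollary 18.** *For a finite family of automatic equivalences, $\mathrm{SUS}(\mathcal R)$ is decidable for formulas of $\mathsf R$-depth at most one if and only if the whole MSO theory of the tree expanded by $\mathcal R$ is decidable.*

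### 8.2 Plausibility orders

Corollary 18 fails for the plausibility orders that [MP12] mentions among its motivations. An *induced matching* of a relation $\leadsto$ is a family of pairs $(u_i,v_i)$ such that $u_i\leadsto v_j$ holds exactly when $i=j$. A total preorder has no induced matching of size two. It may nevertheless have infinite width, as the preorder $|u|\le|v|$ does.

**Theorem 19.** *Let $\mathcal R$ be a finite family of automatic relations whose induced matchings have bounded size. Then $\mathrm{SUS}(\mathcal R)$ is decidable.*

*Proof.* Let $k\ge1$ bound the sizes of induced matchings. By Lemma 4, it suffices to decide solvability of systems. Consider an equation $X=\Diamond Y$ for a relation $\leadsto$.

To a word $v$ we associate an infinite word $\mathrm{code}(v)$ over $(\Sigma\cup\{\Box\})\times2^Q$. Positions are numbered from 0. At position $n$, the first component is the letter of $v\Box^\omega$ at that position. The second is the set of states from which $\varepsilon\otimes v'$ is accepted for $\leadsto$, where $v'$ is $v$ without its first $n$ letters.

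For any infinite word $\alpha$ over this alphabet, define $P(\alpha)\subseteq\Sigma^*$ as follows. Run the automaton on $u$ paired with the first components of the first $|u|$ letters of $\alpha$. Put $u$ in $P(\alpha)$ if the state reached belongs to the second component of $\alpha$ at position $|u|$. Then $P(\mathrm{code}(v))=\Diamond\{v\}$, and whether $u\in P(\alpha)$ depends on a finite prefix of $\alpha$.

We claim that, for nonempty $Y$, we have $X=\Diamond Y$ if and only if there are $\alpha_1,\dots,\alpha_k$ such that:

- (a) each $\alpha_i$ is in the topological closure of $\mathrm{code}(Y)$;
- (b) $\Diamond\{v\}\subseteq\bigcup_iP(\alpha_i)$ for every $v\in Y$;
- (c) $X=\bigcup_iP(\alpha_i)$.

Indeed, (a) gives $P(\alpha_i)\subseteq\Diamond Y$, so the three conditions imply the equation. Conversely, write $Y$ as an increasing union of nonempty finite sets $Y_n$. Take a minimal subset of $Y_n$ with the same image under $\Diamond$. Each of its words is related to by some word that is related to no other word of the subset. This is an induced matching, so $\Diamond Y_n=\Diamond\{v_{n,1},\dots,v_{n,k}\}$ for some $v_{n,i}\in Y$. By compactness, the tuples $(\mathrm{code}(v_{n,i}))_i$ have a convergent subsequence, and its limit satisfies (a), (b) and (c).

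Suppose that every node of length $n$ is labelled by the letters of the $\alpha_i$ at position $n$. Then the three conditions are MSO properties of the labelled tree. For (c), run the automaton along the path to each node. For (b), the inclusion is an MSO property of the words $v,\alpha_1,\dots,\alpha_k$, which can be evaluated on any branch through $v$. Condition (a) says that one of the following holds, and both are checked along branches:

- $\alpha_i=\mathrm{code}(v)$ for some $v\in Y$;
- the first components of $\alpha_i$ spell an infinite branch, and every node $w$ of this branch has an extension $v\in Y$ whose code agrees with $\alpha_i$ on the first $|w|$ positions.

Treat every equation in this way, with $X=\emptyset$ when $Y=\emptyset$, and quantify the variables of the system existentially. It remains to decide whether a nondeterministic parity tree automaton accepts a tree whose labels depend only on the depth. As in [KV99], the sequences of labels of such trees are recognized by an alternating parity word automaton, which chooses a transition existentially and a direction universally. Its emptiness is decidable. ∎

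## 9 Discussion

We have determined when strictly-uniform strategies can be synthesized for automatic equivalences on transparent arenas, and for rational equivalences on arbitrary arenas. In the first setting there is no intermediate complexity. Either the relations can be added to full monadic second-order logic, and so to logics with common knowledge or fixed points, or a single layer of modalities is already undecidable.

The closest classifications that we know come from distributed synthesis under perfect recall. Information forks characterize the undecidable architectures [FS05], and message adversaries for two processes are classified in [BBF+26]. The tree of clusters is a relative of the epistemic unfolding of [BKP11] and of its use for finite knowledge gaps [BM17]. Those constructions group the histories that are confused now. Without perfect recall, we have to group the histories whose futures share infinitely many classes. Theorem 17 is in the spirit of the results of Seese [See91] and of Courcelle and Oum [CO07], which derive tree-like structure from decidability. Their conditions are necessary for general graphs, while ours is necessary and sufficient for automatic expansions of the tree.

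Theorem 2 concerns the whole language, in which Player 1 sees the play unless the formula forbids her to use it. Fragments can be decidable at infinite width, as observation-based strategies under perfect recall are [Rei84, MV98]. A natural fragment to classify next is the one where $\mathsf R$ occurs only positively. Section 6.5 uses only equations $Z=\Diamond Z$, which can be written positively, so for automatic equivalences only the case of infinite degree remains.

We also leave open the classification of $\mathrm{SUS}(\mathcal R)$ for automatic relations that are not equivalences, where Theorem 19 shows that another criterion is needed, and for rational equivalences on transparent arenas.

## References

[BBF+26] B. Bollig, P. Bouyer-Decitre, M. Függer, D. Ghosh, T. Nowak, N. Sznajder. Distributed LTL synthesis under arbitrary message adversaries. arXiv:2611.04561, 2026.

[BG04] A. Blumensath, E. Grädel. Finite presentations of infinite structures: automata and interpretations. *Theory of Computing Systems* 37, 2004.

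[BKP11] D. Berwanger, Ł. Kaiser, B. Puchala. A perfect-information construction for coordination in games. *FSTTCS*, 2011.

[BM17] D. Berwanger, A. B. Mathew. Infinite games with finite knowledge gaps. *Information and Computation* 254, 2017.

[BMP15] L. Bozzelli, B. Maubert, S. Pinchinat. Uniform strategies, rational relations and jumping automata. *Information and Computation* 242, 2015.

[CCG06] O. Carton, C. Choffrut, S. Grigorieff. Decision problems among the main subfamilies of rational relations. *RAIRO Theoretical Informatics and Applications* 40, 2006.

[CO07] B. Courcelle, S. Oum. Vertex-minors, monadic second-order logic, and a conjecture by Seese. *Journal of Combinatorial Theory B* 97, 2007.

[FS05] B. Finkbeiner, S. Schewe. Uniform distributed synthesis. *LICS*, 2005.

[Gil18] P. Gillibert. An automaton group with undecidable order and Engel problems. *Journal of Algebra* 497, 2018.

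[Joh86] J. H. Johnson. Rational equivalence relations. *Theoretical Computer Science* 47, 1986.

[KV99] O. Kupferman, M. Y. Vardi. Church's problem revisited. *Bulletin of Symbolic Logic* 5, 1999.

[LS87] H. Läuchli, C. Savioz. Monadic second order definable relations on the binary tree. *Journal of Symbolic Logic* 52, 1987.

[May03] R. Mayr. Undecidable problems in unreliable computations. *Theoretical Computer Science* 297, 2003.

[MP12] B. Maubert, S. Pinchinat. Uniform strategies. Inria Research Report 8144, arXiv:1212.0526, 2012.

[MP13] B. Maubert, S. Pinchinat. Jumping automata for uniform strategies. *FSTTCS*, 2013.

[MS95] D. E. Muller, P. E. Schupp. Simulating alternating tree automata by nondeterministic automata. *Theoretical Computer Science* 141, 1995.

[MV98] R. van der Meyden, M. Y. Vardi. Synthesis from knowledge-based specifications. *CONCUR*, 1998.

[MW05] R. van der Meyden, T. Wilke. Synthesis of distributed systems from knowledge-based specifications. *CONCUR*, 2005.

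[Rab69] M. O. Rabin. Decidability of second-order theories and automata on infinite trees. *Transactions of the AMS* 141, 1969.

[Rab72] M. O. Rabin. *Automata on Infinite Objects and Church's Problem*. AMS, 1972.

[Rei84] J. H. Reif. The complexity of two-player games of incomplete information. *Journal of Computer and System Sciences* 29, 1984.

[Ros92] R. Rosner. *Modular Synthesis of Reactive Systems*. PhD thesis, Weizmann Institute, 1992.

[Sch10] Ph. Schnoebelen. Lossy counter machines decidability cheat sheet. *Reachability Problems*, 2010.

[See91] D. Seese. The structure of the models of decidable monadic theories of graphs. *Annals of Pure and Applied Logic* 53, 1991.

[Sim90] I. Simon. Factorization forests of finite height. *Theoretical Computer Science* 72, 1990.

[VW94] M. Y. Vardi, P. Wolper. Reasoning about infinite computations. *Information and Computation* 115, 1994.

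[WS91] A. Weber, H. Seidl. On the degree of ambiguity of finite automata. *Theoretical Computer Science* 88, 1991.
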